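# Local limit theorems for integer-valued LNQD and associated sequences with summable covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newman's central limit theorem holds for strictly stationary LNQD or LPQD sequences with finite variance, summable covariances and positive limiting variance. We show that for integer-valued sequences these hypotheses already imply a local limit theorem in total variation, with a periodic factor. The factor is trivial exactly when the sums are asymptotically equidistributed modulo every integer. No strong mixing condition, higher moment or rate of covariance decay is needed.

If the sequence is moreover associated, with covariances $O(1/n)$, the same equidistribution is necessary and sufficient for Gnedenko's uniform local theorem. For bounded aperiodic negatively associated sequences we prove the lower half of the uniform theorem. We also give a nonlattice version in total variation and apply it to the uniform-kernel regression estimator with linear process errors.

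**MSC:** 60F05; 60G10; 60E15

**Keywords:** local limit theorem; LNQD sequence; association; total variation; linear process

## 1 Introduction

In the fixed design model $Y_i=g(t_i)+\varepsilon_i$, $1\le i\le n$, the regression function is commonly estimated by

$$g_n(x)=\sum_{i=1}^nY_i\,\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{x-t_i}{h_n}\Big).\tag{1.1}$$

Inference rests on replacing the law of this sum by a normal law. Liang and Li [1] bounded the resulting error for linear processes with negatively associated innovations. Ding, Chen and Li [2] treated LNQD innovations and obtained rates approaching $n^{-1/6}$ under polynomial decay of the covariances. We ask how finely the normal law describes a sum under such dependence when no rate of decay is known.

**Definition 1.1** ([3, 4]) Two random variables $U,U'$ are negative quadrant dependent (NQD) if $P(U\le x,U'\le y)\le P(U\le x)P(U'\le y)$ for all $x,y$. They are positive quadrant dependent (PQD) if the reverse inequality holds. A sequence is LNQD (LPQD) if any two linear combinations with positive coefficients over disjoint finite index sets are NQD (PQD).

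**Definition 1.2** ([5, 6]) A sequence is associated if any two square integrable nondecreasing functions of finitely many terms have nonnegative covariance. It is negatively associated (NA) if any two such functions of disjoint sets of terms have nonpositive covariance.

NA sequences are LNQD, and associated sequences are LPQD. Newman [4, 7] proved the central limit theorem for all four classes under assumption (A1) below. Birkel [8] and Wang and Zhang [9] obtained Berry-Esseen bounds. Goldstein and Wiroonsri [10], Wiroonsri [11] and Daly [12] obtained Wasserstein bounds by Stein's method. Individual probabilities are of order $n^{-1/2}$, so even an optimal Berry-Esseen bound does not determine them.

For independent summands, local theorems go back to Gnedenko and Prokhorov (see [13, Chapter VII]) and to Stone [14]. Their known extensions use additional structure. Guivarc'h and Hardy [15] and Aaronson and Denker [16] use a spectral gap. Hafouta and Williams [17] use contraction of Markov kernels, Dobrushin and Tirozzi [18] use a Gibbs specification, and Bender [19] uses real zeros of generating polynomials. We know of no earlier local theorem that rests only on Definitions 1.1 and 1.2.

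We prove that, for integer-valued sequences, the hypotheses of Newman's theorem determine the law of the sum up to $o(1)$ in total variation. The only possible departure from normality is a periodic factor. Under further assumptions we also obtain pointwise theorems.

The proof combines two observations. First, the sign of the dependence yields a one-sided Stein inequality which survives conditioning on both ends of the summation interval. Second, sliding the interval preserves the law of the sum and changes its value by a function of those ends. Together they make the law smooth on the unit scale.

The use of Stein's identity under association follows [10, 11]. The passage from a weak limit theorem to a local one through smoothness is in the spirit of Röllin and Ross [20]. The averaging over shifts is a form of van der Corput's argument, and the aperiodicity condition is the one familiar from [15, 16].

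Below, $C$ denotes a positive constant that may change from line to line. Section 2 states the assumptions and results, Section 3 contains the lemmas, and Section 4 proves the main results.

## 2 Assumptions and main results

We realize $\{X_i\}_{i\in\mathbf Z}$ on sequence space with shift $T$, so that $X_i\circ T=X_{i+1}$. Write

$$S_n=\sum_{i=1}^nX_i,\qquad \mu=EX_0,\qquad \sigma^2=\sum_{j\in\mathbf Z}\operatorname{Cov}(X_0,X_j),\qquad V(q)=\sum_{|j|\ge q}|\operatorname{Cov}(X_0,X_j)|.$$

A bar denotes centering. Let $\varphi_n$ be the density of $N(n\mu,n\sigma^2)$, and let $Z_n$ have this density. We use the following assumptions.

**(A1)** The sequence is strictly stationary, $EX_0^2<\infty$, $V(1)<\infty$ and $\sigma^2>0$.

**(A2)** Either (a) the sequence is NA or associated, or (b) it is LNQD or LPQD and $X_0$ takes countably many values.

**Remark 2.1** For stationary LNQD sequences, $V(1)\le\operatorname{Var}X_0$ holds automatically, because $\operatorname{Var}S_n\ge0$.

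Let $\Lambda$ be the set of real $t$ for which

$$e^{itX_1}=e^{i\alpha}\,\frac{\rho\circ T}{\rho}\quad\text{a.s.}\tag{2.1}$$

for some real $\alpha$ and some measurable $\rho$ with $|\rho|=1$. It is a subgroup of $\mathbf R$. For integer-valued sequences we also consider the equidistribution condition

**(E)** $P(S_n\equiv r \bmod q)\to1/q$ for all integers $q\ge1$ and $r$.

**Theorem 2.1** *Let $\{X_i\}$ be an integer-valued LNQD or LPQD sequence satisfying* (A1). *Then $\Lambda=(2\pi/d)\mathbf Z$ for an integer $d\ge1$, and*

$$X_1\equiv c+\beta\circ T-\beta\pmod d$$

*for an integer $c$ and an integer-valued measurable $\beta$. Put $\nu(r)=P(\beta'-\beta\equiv r \bmod d)$, where $\beta'$ is an independent copy of $\beta$. Then*

$$\sum_{k\in\mathbf Z}\big|P(S_n=k)-d\,\nu(k-nc)\,\varphi_n(k)\big|\to0.\tag{2.2}$$

*In particular,* (E) *is necessary and sufficient for*

$$\sum_{k\in\mathbf Z}|P(S_n=k)-\varphi_n(k)|\to0.\tag{2.3}$$

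We call the sequence aperiodic if $d=1$. In that case (2.3) holds.

**Theorem 2.2** *Let $\{X_i\}$ be an integer-valued associated sequence satisfying* (A1), *with $\operatorname{Cov}(X_0,X_n)=O(1/n)$. Then* (E) *is necessary and sufficient for*

$$\sqrt n\,\sup_{k\in\mathbf Z}|P(S_n=k)-\varphi_n(k)|\to0.$$

The extra covariance condition follows from (A1) whenever the covariances are nonincreasing.

**Theorem 2.3** *Let $\{X_i\}$ be a bounded, integer-valued, aperiodic NA sequence satisfying* (A1). *Then $P(S_n=k)\ge\varphi_n(k)-o(n^{-1/2})$ uniformly in $k$.*

**Theorem 2.4** *Assume* (A1), (A2) *and $\Lambda=\{0\}$. Let $\zeta$ have a density and be independent of the sequence. Then, for every real measurable function $\beta$ of the sequence,*

$$d_{TV}\big(S_n+\beta\circ T^n-\beta+\zeta,\ Z_n\big)\to0.$$

*In particular, $\int|P(y<S_n\le y+h)-h\varphi_n(y)|\,dy\to0$ for every $h>0$.*

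**Corollary 2.1** *A strictly stationary LNQD or LPQD sequence with values in $\{0,1\}$ and $V(1)<(2/\pi)\operatorname{Var}X_0$ is aperiodic and satisfies* (2.3).

**Corollary 2.2** *Let $\{X_i\}$ and $\zeta$ be as in Theorem* 2.4, *with $\mu=0$. Let $\varepsilon_i=\sum_ja_jX_{i-j}$, where $\sum_j|ja_j|<\infty$ and $A=\sum_ja_j\ne0$. In* (1.1) *take $t_i=i/n$, $K=1_{[-1/2,1/2]}$, $0<x<1$, $h_n\to0$ and $nh_n\to\infty$. Then*

$$d_{TV}\Big(nh_n\{g_n(x)-Eg_n(x)\}+\zeta,\ N(0,nh_nA^2\sigma^2)\Big)\to0.$$

**Remark 2.2** The periodic factor cannot be read from the support of $X_0$. Let $\{e_i\}$ and $\{e_i'\}$ be independent, nondegenerate i.i.d. Bernoulli sequences. Then $X_i=2e_i+e_i'-e_{i-1}'$ is NA and has span one. If $P(e_i'=1)=1/3$, the factor in (2.2) is $10/9$ for even $k$ and $8/9$ for odd $k$.

If $P(e_i'=1)=1/2$, then (2.3) holds. However, replacing $e_0'$ by $e_n'$ keeps $X_1,\dots,X_n$ NA and makes their sum even. So it matters that the summands belong to one stationary sequence.

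**Remark 2.3** The theorems give no rates. The upper bound matching Theorem 2.3 is left open, as is Theorem 2.4 for LNQD or LPQD sequences with continuous marginals.

## 3 Some preliminary lemmas

Throughout this section (A1) and (A2) hold. Put $\kappa=1$ under positive dependence and $\kappa=-1$ under negative dependence. Let $\sigma_b^2=\operatorname{Var}(S_b)/b$. Then $\sigma_b^2>0$, $\sigma_b^2\to\sigma^2$ and $\kappa(\sigma^2-\sigma_b^2)\ge0$.

For fixed $m$ and $n>2m$, the two ends of the summation interval are described by

$$W_n=\big((X_i)_{|i|\le m},(X_{n+i})_{|i|\le m}\big).$$

Put also $W=\big((X_i)_{|i|\le m},(X_i')_{|i|\le m}\big)$, where $X'$ is an independent copy of $X$. We take $Z_n$ independent of $W$. For $|j|\le m$ there is a linear function $D_j$ such that

$$S_n\circ T^j=S_n+D_j(W_n).\tag{3.1}$$

For $j\ge0$ it is $D_j(W_n)=\sum_{i=1}^j(X_{n+i}-X_i)$.

Fill the interval $m<i<n-m$ with as many consecutive blocks of length $b$ as possible. Let $B_j$ be the sum over the $j$th block, and $\xi_j=\bar B_j$. Define

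$$\theta(\xi,u)=\xi\big(1\{u<0\}-1\{u<-\xi\}\big),\qquad \tau_{n,b}(u)=\frac1n\sum_j\theta(\xi_j,u),\qquad \tau_b(u)=\frac1bE\theta(\bar S_b,u).$$

We have $\theta\ge0$ and $\int\theta(\xi,u)\,du=\xi^2$. Let $\zeta_b$ have density $\tau_b/\sigma_b^2$ and be independent of everything else. Its law is the zero bias transform [21] of $-\bar S_b$.

Call a function $G$ of $W_n$ *admissible* if it is Lipschitz with values in $[0,1]$ in case (a), and if it is the indicator of a single value in case (b).

**Lemma 3.1** ([3, 22]) *If $U,U'$ are square integrable and NQD or PQD, and $f_1,f_2$ are Lipschitz, then*

$$|\operatorname{Cov}(f_1(U),f_2(U'))|\le\operatorname{Lip}(f_1)\operatorname{Lip}(f_2)\,|\operatorname{Cov}(U,U')|.$$

*If $\{X_i\}$ is NA or associated, and $f_1,f_2$ are real functions of disjoint finite sets of terms with coordinatewise Lipschitz constants $L_i,L_j'$, then*

$$|\operatorname{Cov}(f_1,f_2)|\le\sum_{i,j}L_iL_j'\,|\operatorname{Cov}(X_i,X_j)|.$$

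**Lemma 3.2** *The pair $(W_n,\bar S_n/(\sigma\sqrt n))$ converges in law to $(W,Z)$, where $Z$ is standard normal and independent of $W$. In case* (b) *this holds with the discrete topology on the first component. In particular, $T$ is mixing in the sense of ergodic theory.*

*Proof of Lemma* 3.2 We may replace $\bar S_n$ by the centered sum over $m<i<n-m$. After normalization this sum tends to $Z$ by Newman's theorem [4]. Its covariances with the coordinates of $W_n$ tend to zero, and so do the covariances between the two halves of $W_n$. Lemma 3.1 therefore settles case (a).

In case (b), choose a vector $\lambda$ with positive entries such that $v\mapsto\lambda\cdot v$ is injective on vectors of possible values. This excludes only countably many hyperplanes. Two applications of the first part of Lemma 3.1 show that $(\lambda\cdot W_n,\bar S_n/(\sigma\sqrt n))$ tends to $(\lambda\cdot W,Z)$. The vectors $W_n$ are tight in the discrete topology, and injectivity identifies every subsequential limit. □

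**Lemma 3.3** *For fixed $m,b$ and admissible $G$, uniformly in $y\in\mathbf R$,*

$$\kappa\Big\{\sigma^2EG(W)\,\varphi_n(y)-E\big[G(W_n)\,\tau_{n,b}(y-S_n)\big]\Big\}\ge-o(n^{-1/2}).$$

*Proof of Lemma* 3.3 Write $G=G(W_n)$. Only a bounded number of indices in $[1,n]$ lie outside the blocks, so

$$E[G\bar S_n1\{S_n>y\}]=nE[G\tau_{n,b}(y-S_n)]+\sum_jE[\xi_jG1\{S_n-\xi_j>y\}]+O(1).\tag{3.2}$$

By Lemma 3.2 and the $L^2$ boundedness of $\bar S_n/\sqrt n$, the left side equals $n\sigma^2EG(W)\varphi_n(y)+o(\sqrt n)$. The error is uniform in $y$ because $Z$ has a continuous law. It therefore suffices to find a function $\Psi$ of $W_n$, not depending on $y$, such that

$$\kappa E\big[\xi_j\big(G1\{S_n-\xi_j>y\}+\Psi\big)\big]\ge0\ \text{ for all }j,\qquad E\Big[\Psi\sum_j\xi_j\Big]=o(\sqrt n).\tag{3.3}$$

In case (a), let $\Psi$ be $\operatorname{Lip}(G)$ times the sum of the coordinates of $W_n$. Then $G1\{S_n-\xi_j>y\}+\Psi$ is a nondecreasing function of terms outside block $j$. The second expectation in (3.3) is $O(1)$, since $V(1)<\infty$.

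In case (b), write $G=1\{\lambda\cdot W_n=u\}$ with $\lambda$ as above, and take $\Psi=1\{\lambda\cdot W_n>u\}$. Then

$$G1\{S_n-\xi_j>y\}+\Psi=\lim_{L\to\infty}1\{L(\lambda\cdot W_n-u)+S_n-\xi_j>y\}.$$

Up to a constant, the variable in the last indicator is a positive linear combination of terms outside block $j$. This gives the first part of (3.3). The second part follows from Lemma 3.2. □

The error in the next lemma does not depend on $m$. This is the key point.

**Lemma 3.4** *Fix $m,b$. Let $H_n(v,y)$ be complex Borel functions with $|H_n|\le1$ that are Lipschitz in $v$, uniformly in $n$ and $y$. Then*

$$\limsup_n\big|\sigma_b^2EH_n(W_n,S_n+\zeta_b)-\sigma^2EH_n(W,Z_n)\big|\le|\sigma_b^2-\sigma^2|.$$

*Proof of Lemma* 3.4 The ergodic theorem for $T^b$ gives $E|\tau_{n,b}(u)-\tau_b(u)|\to0$ for each $u$. This expectation is at most $2\tau_b(u)$, so its integral also tends to zero. For admissible $G$ put

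$$e_n(y)=\kappa\{\sigma^2EG(W)\varphi_n(y)-E[G(W_n)\tau_b(y-S_n)]\}.$$

Apply Lemma 3.3 on $|y-n\mu|\le R\sqrt n$, use tightness outside this interval, and let $R\to\infty$. This shows that the negative part of $e_n$ has integral $o(1)$. Hence

$$\int|e_n|=\int e_n+o(1)=|\sigma^2-\sigma_b^2|\,EG(W)+o(1).\tag{3.4}$$

Given $\epsilon>0$, choose finitely many admissible $G_i$, each supported within distance $\epsilon$ of a point $v_i$, with $\sum G_i\le1$ and $E\sum G_i(W)\ge1-\epsilon$. Replacing $H_n(v,y)$ by $\sum_iG_i(v)H_n(v_i,y)$ changes both expectations in the lemma by at most $C\epsilon+o(1)$. Now sum (3.4) over $i$ and let $\epsilon\to0$. □

On $L^2(P\times P)$ define the unitary operators

$$U_tF=e^{it(X_1'-X_1)}\,F\circ(T\times T).$$

**Lemma 3.5** (1) *The group $\Lambda$ is discrete, and every $t\in\Lambda$ satisfies $|E\bar X_0e^{itX_0}|\le|t|V(1)$.*

(2) *If $t\notin\Lambda$, then $U_t$ has no nonzero fixed vector.*

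*Proof of Lemma* 3.5 (1) Let $0\ne t\in\Lambda$. By (2.1), $e^{itS_n}\rho/(\rho\circ T^n)=e^{in\alpha}$. Approximate $\rho$ in $L^1$, to within $\epsilon$, by a Lipschitz function $\rho_0$ of $(X_i)_{|i|\le m}$ with $|\rho_0|\le1$. Put

$$H((v,v'),y)=\rho_0(v)\rho_0(v')^*e^{ity},$$

where the star denotes complex conjugation. Then $|EH(W_n,S_n+\zeta_b)|\ge(1-2\epsilon)|Ee^{it\zeta_b}|$, whereas $EH(W,Z_n)\to0$. Lemma 3.4 gives

$$\sigma_b^2\,|Ee^{it\zeta_b}|\le|\sigma_b^2-\sigma^2|.$$

For a fixed large $b$, this excludes all small $t\ne0$. For $b=1$ it is the stated inequality, because $\sigma_1^2Ee^{it\zeta_1}=-E[\bar X_0e^{-it\bar X_0}]/(it)$.

(2) A nonzero fixed vector is the kernel of a nonzero Hilbert-Schmidt operator that commutes with the unitary operator $f\mapsto e^{itX_1}f\circ T$ on $L^2(P)$. The latter then has a nonzero finite-dimensional invariant subspace, and hence an eigenfunction $f$. By ergodicity $|f|$ is constant, so (2.1) holds with $\rho=|f|/f$. □

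**Lemma 3.6** *Suppose that $e^{itu}=1$ for all $t\in\Lambda$. For every $\psi\in L^1(\mathbf R)$ and every bounded Lipschitz $G$,*

$$\int\big|E\big[G(W_n)\{\psi(y-S_n)-\psi(y-u-S_n)\}\big]\big|\,dy\to0.$$

*Proof of Lemma* 3.6 By density, assume that $\psi$ is a Schwartz function whose Fourier transform has compact support. Put $\eta=\psi-\psi(\cdot-u)$, so that $\hat\eta=0$ on $\Lambda$. Normalize so that $|G|\le1$ and $\|\eta\|_1\le1$.

By tightness and duality, it suffices to prove $E[G(W_n)Q_n(S_n)]\to0$ for

$$Q_n(s)=\int F_n(y)\eta(y-s)\,dy,$$

where $|F_n|\le1$ and $F_n$ is supported in $|y-n\mu|\le R\sqrt n$, with $R$ fixed.

Fix $M$ and enlarge $m$ to $m+M$. For $0\le j<M$, the shifted variable $G\circ T^j$ is then a Lipschitz function $G_j$ of $W_n$. By stationarity and (3.1),

$$E[GQ_n(S_n)]=EH_n(W_n,S_n),\qquad H_n(v,s)=\frac1M\sum_{j=0}^{M-1}G_j(v)\,Q_n(s+D_j(v)).$$

The Fourier transform of $H_n(W,\cdot)$ is $\hat Q_n(t)\,M^{-1}\sum_{j<M}U_t^jG$. Let $a_M(t)$ be the $L^2(P\times P)$ norm of $M^{-1}\sum_{j<M}U_t^jG$. The functions $a_M$ are continuous, and $a_{2M}\le a_M$. For $t\notin\Lambda$, the mean ergodic theorem and Lemma 3.5(2) give $a_M(t)\to0$. By Dini's theorem,

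$$\delta_M=\sup_t|\hat\eta(-t)|\,a_M(t)\to0$$

as $M\to\infty$ through powers of two. Plancherel's formula now yields

$$E\int\big(|H_n|^2+|\partial_sH_n|^2\big)(W,s)\,ds\le C\delta_M^2R\sqrt n.\tag{3.5}$$

Put $H_n^L(v,y)=\sup_{|s-y|\le L}|H_n(v,s)|$. Its square is at most $C_L\int_{|s-y|\le L}(|H_n|^2+|\partial_sH_n|^2)\,ds$. Since $\varphi_n\le Cn^{-1/2}$, (3.5) gives $EH_n^L(W,Z_n)\le C_{L,R}\delta_M$.

When $|\zeta_b|\le L$, we have $|H_n(W_n,S_n)|\le H_n^L(W_n,S_n+\zeta_b)$. Lemma 3.4 applies to $H_n^L$, and therefore

$$\limsup_nE|H_n(W_n,S_n)|\le P(|\zeta_b|>L)+\Big|1-\frac{\sigma^2}{\sigma_b^2}\Big|+\frac{\sigma^2}{\sigma_b^2}C_{L,R}\,\delta_M.$$

Let $M$, then $L$, then $b$ tend to infinity. □

## 4 Proofs of the main results

We first record a consequence of Lemma 3.4. Let $\psi$ be a probability density, let $G$ be Lipschitz with values in $[0,1]$, and put $p_n(y)=E[G(W_n)\psi(y-S_n)]$. Take $H_n(v,s)=G(v)\int F_n(y)\psi(y-s)\,dy$ with $|F_n|\le1$. Since $\|\varphi_n*\psi-\varphi_n\|_1\to0$, we obtain

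$$\limsup_n\big\|p_n*\tau_b-\sigma^2EG(W)\varphi_n\big\|_1\le|\sigma_b^2-\sigma^2|.\tag{4.1}$$

Suppose that $\|p_n-p_n(\cdot-u)\|_1\to0$ for every real $u$. Then $\|p_n*\tau_b-\sigma_b^2p_n\|_1\to0$, and letting $b\to\infty$ in (4.1) gives

$$\|p_n-EG(W)\varphi_n\|_1\to0.\tag{4.2}$$

*Proof of Theorem* 2.1 The group $\Lambda$ is discrete and contains $2\pi\mathbf Z$, so it equals $(2\pi/d)\mathbf Z$. Take $t=2\pi/d$ in (2.1) and raise both sides to the power $d$. Then $\rho^d$ is an eigenfunction of the mixing transformation $T$. Hence it is constant, and $e^{id\alpha}=1$. We may therefore take $\rho=e^{2\pi i\beta/d}$ and $\alpha=2\pi c/d$, with $\beta$ and $c$ integer-valued. It follows that

$$S_n-nc\equiv\beta\circ T^n-\beta\pmod d.$$

Fix a residue $r$. Uniformly in $n$, the indicator of $\{S_n-nc\equiv r\}$ can be approximated in $L^1$ by a Lipschitz function $G(W_n)$ with values in $[0,1]$, and $EG(W)$ is then close to $\nu(r)$. Thus Lemma 3.6 and (4.1) remain valid with this indicator in place of $G(W_n)$ and with $\nu(r)$ in place of $EG(W)$.

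Take $\psi=d^{-1}1_{[0,d)}$. The resulting $p_n$ equals $P(S_n=k)/d$ on $[k,k+d)$ for each $k\equiv nc+r$. Lemma 3.6 gives $\|p_n-p_n(\cdot-d)\|_1\to0$. As the steps of $p_n$ have length $d$, the same holds for every real shift. So (4.2) gives $\|p_n-\nu(r)\varphi_n\|_1\to0$. Since $\int|\varphi_n'|\to0$, summing over $r$ proves (2.2).

Under (E) the law $\nu$ is uniform, which gives (2.3). Conversely, (2.3) plainly implies (E). □

*Proof of Theorem* 2.2 The uniform theorem and tightness imply (2.3), and hence (E). We prove the converse. Norms and convolutions are now on $\mathbf Z$, $P_n$ is the law of $S_n$, and $\nabla f(s)=f(s)-f(s-1)$.

Let $w\ge1$, and let $\eta$ be a real even function on $\mathbf Z$ with

$$|\eta(s)|+w|\nabla\eta(s)|\le Cw^{-1}(1+|s|/w)^{-2}.\tag{4.3}$$

Put $N_n=\sqrt n\,\|\eta*P_n\|_\infty$ and $J_n=\|\eta*P_n\|_1\le C$. For $1\le M\le n/4$ take $m=M$, and define

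$$\Xi(v,s)=\frac1M\sum_{j=0}^{M-1}\eta(s-D_j(v)),\qquad I(v)=\|\Xi(v,\cdot)\|_1\le C,\qquad \gamma=\big(EI(W_n)^{4/3}\big)^{3/4}.$$

By (3.1), $\eta*P_n(y)=E\,\Xi(W_n,y-S_n)$. The map $v\mapsto\Xi(v,\cdot)\in\ell^1$ has Lipschitz constant $C/w$ in each coordinate.

*Step* 1. We claim that

$$N_n\le C\gamma+\frac{CM}{w\sqrt n}.\tag{4.4}$$

Fix $y$. Put $H(v,s)=|\Xi(v,y-s)|$ and, for real $s$, $f(v,s)=\sum_{s'\le s}H(v,s')$. Let $i$ range over $M<i<n-M$. Adding $C/w$ times the sum of the coordinates of $W_n$ makes $f(W_n,S_n-\bar X_i)$ nondecreasing. By association,

$$\sum_iE[\bar X_if(W_n,S_n-\bar X_i)]\ge-CM/w.$$

Moreover, $\bar X_i\{f(W_n,S_n)-f(W_n,S_n-\bar X_i)\}\ge\bar X_i^+H(W_n,S_n)$, and $0\le f\le I$. Hence

$$E\Big[H(W_n,S_n)\sum_i\bar X_i^+\Big]\le E\Big[I(W_n)\Big|\sum_i\bar X_i\Big|\Big]+\frac{CM}w\le C\gamma\sqrt n+\frac{CM}w,$$

where the last inequality uses Lemma 3.1.

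The sum $\sum_i\bar X_i^+$ has mean at least $2n/C$ and variance $O(n)$. It is therefore below $n/C$ with probability $O(1/n)$. As $H\le C/w$, (4.4) follows. Taking $M=1$ also shows that $N_n\le C$ for all $n$.

*Step* 2. For $M\ge w^2$ we claim that

$$\gamma^2\le C\Big\{\frac1{\sqrt M}\sum_{\ell=1}^{M-1}\frac{N_\ell J_\ell}{\sqrt\ell}+\frac w{\sqrt M}+\frac{M^{5/2}}{w^3n}\Big\}.\tag{4.5}$$

Put $\Delta=\sqrt M+\max_{0\le j<M}|D_j(W_n)|$. The inequality $E\max_{j\le M}\bar S_j^2\le2E\bar S_M^2$ of Newman and Wright [23] for associated sequences gives $E\Delta^2\le CM$. By (4.3), $I\le C\sqrt\Delta\,\|\Xi\|_2+Cw/\sqrt M$. Hölder's inequality then gives

$$\gamma^2\le C\sqrt M\,E\|\Xi(W_n,\cdot)\|_2^2+Cw^2/M.$$

For $\ell<M$, Lemma 3.1 and the assumption $\operatorname{Cov}(X_0,X_n)=O(1/n)$ yield

$$\big|Ee^{itD_\ell(W_n)}-|Ee^{itS_\ell}|^2\big|\le Ct^2M^2/n.$$

By Parseval's formula and stationarity,

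$$E\|\Xi(W_n,\cdot)\|_2^2\le\frac2M\sum_{\ell=0}^{M-1}\|\eta*P_\ell\|_2^2+\frac{CM^2}n\|\nabla\eta\|_2^2.$$

Here $\|\eta\|_2^2\le C/w$, $\|\nabla\eta\|_2^2\le C/w^3$, and $\|\eta*P_\ell\|_2^2\le N_\ell J_\ell/\sqrt\ell$ for $\ell\ge1$. This proves (4.5).

*Step* 3. Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $w\ge2$, let $\chi_w$ be the function on $\mathbf Z$ with Fourier series $\chi(wt)$, $|t|\le\pi$. The functions $\eta_w=\chi_w-\chi_{2w}$ satisfy (4.3) with a common constant.

We claim that for each $\epsilon>0$ there are $w_0$ and $r_0$ such that, for $\eta=\eta_w$,

$$J_n\le2\epsilon\gamma+CM/n\qquad(w\ge w_0,\ n\ge r_0w^2).\tag{4.6}$$

Write $J_n=EH(W_n,S_n)$, where now $H(v,s)=\sum_yF(y)\Xi(v,y-s)$ with $|F|\le1$. Put $a=\epsilon^{-3}\gamma$ and $\tilde H=H\min(1,a/I)$. Then $|\tilde H|\le a$, and

$$E|H-\tilde H|\le E(I-a)^+\le\epsilon\gamma.$$

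Radial retraction in $\ell^1$ is 2-Lipschitz, so $\tilde H$ is $C/w$-Lipschitz in each coordinate of $v$.

The spectrum of $\tilde H(v,\cdot)$ lies in $1/(2w)\le|t|\le2/w$. Smooth cutoffs of $1-e^{-it}$ and $(1-e^{-it})^{-1}$ to this band are the Fourier series of kernels with $\ell^1$ norms $O(1/w)$ and $O(w)$. Consequently $|\nabla\tilde H|\le Ca/w$. Also $\tilde H=\nabla f$, where $|f|\le Caw$ and $f$ is $C$-Lipschitz in each coordinate of $v$.

Use the blocks of length $b$ from Section 3. Expanding $f$ in its second variable gives

$$\Big|E\Big[\tilde H(W_n,S_n)\sum_j\xi_jB_j\Big]\Big|\le\Big|E\Big[f(W_n,S_n)\sum_j\xi_j\Big]\Big|+\sum_j\big|E[\xi_jf(W_n,S_n-B_j)]\big|+an\,\omega_b(w),$$

where $\omega_b(w)=E[|\bar S_bS_b|\min(2,C|S_b|/w)]\to0$ as $w\to\infty$.

The first term on the right is at most $Caw\sqrt n$. By Lemma 3.1, the second is at most $an(\sigma^2-\sigma_b^2)+CM$. The average of the variables $\xi_jB_j/b$ tends to $\sigma_b^2\ge\operatorname{Var}X_0$ in $L^1$. Therefore

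$$|E\tilde H(W_n,S_n)|\le a\{C(\sigma^2-\sigma_b^2)+o(1)\}+CM/n$$

as $w\to\infty$ and $n/w^2\to\infty$ with $b$ fixed. Choose $b$, and then $w_0$ and $r_0$, so that the expression in braces is at most $\epsilon^4$. This proves (4.6).

*Step* 4. Let $\Pi(r)$ be the supremum of $N_nJ_n$ over $\eta=\eta_w$, $w\ge w_0$ and $n\ge rw^2$. It is bounded and nonincreasing.

For large $r=n/w^2$ take $M=\lceil w^2r^{1/4}\rceil$. Splitting the sum in (4.5) at $\ell=w^2r^{1/8}$ gives

$$\gamma^2\le C\,\Pi(r^{1/8})+Cr^{-1/16}.\tag{4.7}$$

Multiplying (4.4) and (4.6), we get, for all large $r$,

$$\Pi(r)\le C_1\epsilon\,\Pi(r^{1/8})+Cr^{-1/16},$$

where $C_1$ does not depend on $\epsilon$. Fix $\epsilon$ with $C_1\epsilon\le8^{-5}$. Iteration gives $\Pi(r)\le C(\log r)^{-4}$. By (4.4) and (4.7),

$$\sqrt n\,\|\eta_w*P_n\|_\infty\le C\big(\log(n/w^2)\big)^{-2}\qquad(w\ge w_0,\ n\ge2w^2).\tag{4.8}$$

Given $R\ge2$ and large $n$, choose $w_*=2^qw_0$ in $(\sqrt n/(2R),\sqrt n/R]$. Decompose the unit mass at zero as

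$$\delta_0=\eta^0+\sum_{i=0}^{q-1}\eta_{2^iw_0}+\chi_{w_*},\qquad\eta^0=\delta_0-\chi_{w_0}.$$

We convolve each part with $P_n$.

The fixed function $\eta^0$ has sum zero and satisfies (4.3) with $w=1$. For it, $J_n\to0$ by (2.3). Hence (4.4) and (4.5), with $M=\lceil n^{1/4}\rceil$, give $\sqrt n\,\|\eta^0*P_n\|_\infty\to0$.

By (4.8), the middle sum contributes at most $C/(\sqrt n\log R)$ in the supremum norm.

Finally, Fourier inversion on $|t|\le4R/\sqrt n$ and the central limit theorem give

$$\limsup_n\sqrt n\,\|\chi_{w_*}*P_n-\varphi_n\|_\infty\le C\int_{|s|>R}e^{-\sigma^2s^2/2}\,ds.$$

Letting $R\to\infty$ completes the proof. □

*Proof of Theorem* 2.3 Let $|X_i|\le B$.

*Step* 1. For some $n$, the sum $S_n$ is not almost surely a function of $(X_i)_{i\notin[1,n]}$.

Suppose that it is such a function $s_n$ for every $n$, and let $j=\lceil n/2\rceil$. Approximate $s_n$ in probability by a function $s$ of finitely many outside terms. Let $\Theta$ be $s-(S_n-X_j)$, truncated to $[-B,B]$. Then $\Theta$ approximates $X_j$ in $L^2$ and does not involve $X_j$. On the integer lattice, $\Theta$ is 1-Lipschitz in each inside term and $2B$-Lipschitz in each outside term. Lemma 3.1, applied to $\operatorname{Cov}(X_j,\Theta)$, gives in the limit

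$$\operatorname{Var}X_0\le V(1)+2B\,V(\lceil n/2\rceil).$$

For large $n$ this contradicts $\sigma^2=\operatorname{Var}X_0-V(1)>0$.

*Step* 2. Write $\omega=(X,X')$, $T_2=T\times T$, and

$$\tilde T(\omega,z)=(T_2\omega,\ z+X_1'-X_1),\qquad z\in\mathbf Z.$$

We use Hopf's argument to show that $\tilde T$ is ergodic for the product of $P\times P$ and counting measure. It is conservative by Atkinson's theorem [24], since $T_2$ is ergodic and the increment has mean zero.

Let $f_0(z)=2^{-|z|}$, and let $f$ be integrable. By Hopf's ratio theorem [25], the ratio of the ergodic sums of $f$ and $f_0$ converges almost everywhere. The limit is the conditional expectation of $f/f_0$ on the invariant $\sigma$-field, under the measure weighted by $f_0$.

If $f$ involves only $z$ and finitely many $\omega_i$, this limit is a function of $z$ and $(\omega_i)_{i\ge1}$, because the denominator diverges. Such $f$ are dense in $L^1$. So every bounded invariant function $\Psi$ is a function of $z$ and $(\omega_i)_{i\ge1}$. Using $\tilde T^{-1}$, it is also a function of $z$ and $(\omega_i)_{i\le0}$.

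Consider the identity

$$\Psi(\omega,z)=\Psi(T_2^n\omega,\ z+S_n'-S_n),$$

with $n$ from Step 1. Resample $X_1,\dots,X_n$ from their conditional law given all other coordinates. Neither $\Psi(\omega,\cdot)$ nor $\Psi(T_2^n\omega,\cdot)$ changes, but $S_n$ changes with positive probability. Hence $\Psi(\omega,\cdot)$ is periodic with positive probability. Its group of periods is $T_2$-invariant, so it almost surely equals a fixed group $q\mathbf Z$ with $q\ge1$.

For $t\in(2\pi/q)\mathbf Z$, the function $\sum_{z=0}^{q-1}\Psi(\omega,z)e^{-itz}$ is fixed by $U_t$. By Lemma 3.5(2) and aperiodicity, it vanishes unless $t\in2\pi\mathbf Z$. Thus $\Psi$ does not depend on $z$, and it is constant.

*Step* 3. Fix $b$ and $\epsilon>0$. The functions $\tau_{n,b}$ and $\tau_b$ are uniformly bounded and supported in some interval $[-L,L]$. Since $\tau_b$ is constant on consecutive half-open unit intervals, $\sum_{u\in\mathbf Z}\tau_b(u)=\sigma_b^2$.

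The function $\theta(\xi,u)$ is monotone in $\xi$, so negative association gives $\operatorname{Var}\tau_{n,b}(u)=O(1/n)$. Hence $\tau_{n,b}\le(1+\epsilon)\tau_b$ on $\mathbf Z$ outside an event of probability $O(1/n)$. For admissible $G$, Lemma 3.3 yields, uniformly in $k$,

$$(1+\epsilon)\sum_{u\in\mathbf Z}\tau_b(u)\,E[G(W_n);S_n=k-u]\ge\sigma^2EG(W)\varphi_n(k)-o(n^{-1/2}).\tag{4.9}$$

Take $m=M$. For $0\le j<M$, let $\mathcal E_j$ be the event that, for all integers $|u|\le L$,

$$\#\{-j\le i<M-j:D_i=u\}\ge(1-\epsilon)\,\#\{-j\le i<M-j:D_i=0\}.$$

Put $G=M^{-1}\sum_j1_{\mathcal E_j}$. Since $W_n$ takes finitely many values, $G$ extends to an admissible function. By Step 2 and the ratio theorem for $\tilde T$ and $\tilde T^{-1}$, we can fix $M$ with $EG(W)\ge1-\epsilon$.

By (3.1), for $|u|\le L$ we have pathwise

$$\sum_{j=0}^{M-1}1\{S_n=k\}\circ T^j\ge(1-\epsilon)\sum_{j=0}^{M-1}\big(1_{\mathcal E_j}1\{S_n=k-u\}\big)\circ T^j.$$

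Taking expectations gives $P(S_n=k)\ge(1-\epsilon)E[G(W_n);S_n=k-u]$. With (4.9), this yields

$$P(S_n=k)\ge\frac{(1-\epsilon)^2\sigma^2}{(1+\epsilon)\sigma_b^2}\,\varphi_n(k)-o(n^{-1/2}).$$

Let $\epsilon\to0$ and $b\to\infty$. □

*Proof of Theorem* 2.4 Let $\psi$ be the density of $\zeta$. Since $\Lambda=\{0\}$, Lemma 3.6 applies to every real $u$. So (4.2) holds for every Lipschitz $G$ with values in $[0,1]$. Taking $G=1$ proves the case $\beta=0$, and a uniform $\zeta$ gives the last assertion.

For general $\beta$, approximate it in probability by a bounded Lipschitz function of finitely many terms. Translation of $\psi$ is continuous in $L^1$, so this changes the law of the sum by an arbitrarily small amount in total variation, uniformly in $n$. We may thus assume that $\beta\circ T^n-\beta$ is a bounded Lipschitz function of $W_n$.

Choose a finite Lipschitz partition of unity $\{G_i\}$ such that this function is within $\epsilon$ of a constant $c_i$ on the support of $G_i$. The density of the sum differs in $L^1$ from

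$$\sum_iE[G_i(W_n)\psi(y-c_i-S_n)]$$

by at most $\sup_{|u|\le\epsilon}\|\psi-\psi(\cdot-u)\|_1$. By (4.2), the displayed function is $\varphi_n+o(1)$ in $L^1$. Let $\epsilon\to0$. □

*Proof of Corollary* 2.1 The hypothesis implies (A1). If $d\ge2$, Lemma 3.5(1) with $t=2\pi/d$ gives

$$V(1)\ge\frac{\sin(\pi/d)}{\pi/d}\operatorname{Var}X_0\ge\frac2\pi\operatorname{Var}X_0,$$

a contradiction. So $d=1$, and Theorem 2.1 applies. □

*Proof of Corollary* 2.2 We can write $X_{1-j}-X_1=\beta_j\circ T-\beta_j$, where $\beta_j$ is, up to sign, a sum of $|j|$ terms of the sequence. Therefore $\beta=\sum_ja_j\beta_j$ converges in $L^2$, and $\varepsilon_1=AX_1+\beta\circ T-\beta$.

The variable $nh_n\{g_n(x)-Eg_n(x)\}$ is a sum of $N=nh_n+O(1)$ consecutive errors. It has the law of $AS_N+\beta\circ T^N-\beta$. The result follows from Theorem 2.4, applied with $\beta/A$ and $\zeta/A$. □
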